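# A Cube-Root Law for Talking and Working: Near-Optimal Rounds and Batch Sizes in Nonsmooth Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Larger batches let federated learning (FL) replace communication rounds by parallel computation. We determine, up to logarithmic factors, how far this exchange can go when the losses are neither smooth nor convex. Suppose the model has $d$ parameters, the initial gap is at most $\Delta$, and stochastic gradients have second moment at most $\delta^2$. The goal is a Goldstein stationary point of radius $\rho\le\Delta/\delta$ and accuracy $\epsilon\le\delta$. We give an algorithm that uses**

$$\tilde O\Big(\frac{\Delta}{\rho\epsilon}\min\Big\{\frac{\delta^2}{\epsilon^2},\,d^{1/3}\Big\}\Big)$$

**rounds and $\tilde O(\Delta\delta^2/(\rho\epsilon^3))$ stochastic gradients, which are uploaded individually. We match both bounds, up to logarithmic factors, for all randomized algorithms on two or more heterogeneous devices, even with local steps, adaptive batch sizes and unlimited messages. The lower bound requires $d$, $\delta/\epsilon$ and $\Delta/(\rho\epsilon)$ to exceed a polylogarithm of the problem parameters and the total gradient budget. In this range, the critical batch size is $\max\{1,\delta^2/(\epsilon^2d^{1/3})\}$. We also obtain the minimum training time, up to logarithmic factors, whenever the duration of a round is a nondecreasing function of its batch size.**

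***Index Terms*— Federated learning, dynamic batch sizes, nonsmooth nonconvex optimization, parallel complexity, lower bounds.**

## I. Introduction

Each round of federated learning (FL) incurs a communication delay, while a GPU can process many samples at once. It is therefore attractive to compute more per round and use fewer rounds. Shi *et al.* [1] describe this as a choice between "talking" and "working". They increase the batch size geometrically and tune the growth factor by minimizing a time estimate derived from a convergence bound.

This approach leaves two issues open. First, a bound for one algorithm does not say how much talking is necessary. Second, the analysis assumes Lipschitz gradients, whereas the ResNet and VGG networks trained in [1] contain ReLU units and are not smooth. The bounded second moment assumption of [1] remains meaningful without smoothness. We ask how many rounds large batches can save under that assumption alone.

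The standard target for nonsmooth losses is Goldstein stationarity [2], [3]: some average of gradients within distance $\rho$ of the output has norm at most $\epsilon$. For initial gap $\Delta$ and second moment bound $\delta^2$, put

$$S=\frac{\Delta}{\rho\epsilon},\qquad n=\frac{\delta^2}{\epsilon^2},\qquad B^*=\max\Big\{1,\frac{n}{d^{1/3}}\Big\}. \tag{1}$$

Cutkosky *et al.* [4] find such a point with $O(Sn)$ sequential stochastic gradients. Kornowski [5] recently proved a lower bound of the same order for zero-respecting algorithms with exact gradients in high dimension. Thus removing the noise, which is the usual purpose of a large batch, need not save any steps. We show that a batch spread over suitable points does save steps, and that the model dimension determines how many.

Our contributions, for $\epsilon\le\delta$ and $\rho\le\Delta/\delta$, are as follows.

- We design an algorithm that spreads each batch along a ray. For every batch size $B\le B^*$, it needs $\tilde O(Sn/B)$ rounds. At the largest such size this is $\tilde O(S\min\{n,d^{1/3}\})$, so at fixed dimension the dependence on accuracy is $\tilde O(1/\epsilon)$.
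- We prove that every successful algorithm on two or more heterogeneous devices needs batch sizes $B_1,B_2,\dots$ with $\sum_\tau\min\{B_\tau,B^*\}=\tilde\Omega(Sn)$. This holds when $S$, $n$ and $d$ exceed a polylogarithmic threshold. The resulting bound on rounds also holds with exact gradients.
- In the same range, we solve the batch size control problem up to logarithmic factors for every nondecreasing round duration. A constant batch size is near-optimal.

Section II gives the model. Section III presents the algorithm and its convergence. Section IV gives the lower bound and the batch size control. Section V compares the bounds, Section VI discusses related works, and Section VII concludes. The two main proofs are in the Appendix.

## II. Preliminaries of Nonsmooth Federated Learning

A server and $K$ devices minimize $f=\frac1K\sum_{i=1}^Kf_i$ over $\mathbb R^d$. They start from $w^0$, with $f(w^0)-\inf f\le\Delta$. An *evaluation* on device $i$ at $w$ draws a fresh sample $\xi\sim\mathcal D_i$ and returns a stochastic gradient $\nabla F_i(w;\xi)$.

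*Assumption 1 (Bounded Second Moments):* Each $f_i$ is $\delta$-Lipschitz, $\mathbb E\|\nabla F_i(w;\xi)\|^2\le\delta^2$ for every $w$, and $\mathbb E\nabla F_i(w;\xi)=\nabla f_i(w)$ for almost every $w$.

Let $\|\nabla f(w)\|_\rho$ be the least norm of a convex combination of Clarke subgradients of $f$ at points within distance $\rho$ of $w$. An algorithm *succeeds* if its output $\hat w$ satisfies $\|\nabla f(\hat w)\|_\rho\le\epsilon$. Throughout, we assume

$$\epsilon\le\delta,\qquad \rho\le\Delta/\delta, \tag{2}$$

so that $1\le n\le S^2$.

At the start of round $\tau$, the server chooses the *batch size* $B_\tau$, the total number of evaluations in the round, and allocates them among the devices. A device may choose each query using the shared history and its own earlier answers. This includes local SGD. At the end of the round, all information is shared. Algorithms may be randomized, and message sizes are not restricted.

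The following heuristic explains the exponent $1/3$. Gaussian perturbations of length about $\rho$ have standard deviation $s\approx\rho/\sqrt d$ per coordinate. By reweighting, a batch of perturbed gradients can be reused within distance $s$ of its center [6], [7]. A walk confined to such balls takes $\sqrt d$ rounds to travel distance $\rho$.

A batch spread along a ray can instead be reused in a tube of width $s$. Suppose we travel distance $\rho$ in $m$ strides, with a direction that accumulates $m$ noisy updates. Each update bends a stride by about $\rho/m^{3/2}$, which fits in the tube once $m\gtrsim d^{1/3}$. The difficulty is to control this bending without smoothness or convexity.

## III. Federated Learning With Ray Batches

### A. Algorithm Design

Let $z\sim N(0,I_d)$, and let $\theta\sim\mathrm{Exp}(1)$ be exponential with mean one. Define

$$f_s(x)=\mathbb Ef(x+sz),\qquad \Psi(x,v)=\mathbb Ef_s(x+\theta v).$$

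Thus $\Psi$ averages the loss along a ray with base $x$ and stride $v$. Its gradient

$$\nabla_v\Psi(x,v)=\mathbb E[\theta\nabla f(x+\theta v+sz)] \tag{3}$$

is an average of gradients of $f$, because $\mathbb E\theta=1$. The same vector gives the exact expected effect of bending the ray and of sliding along it.

*Lemma 1:* For $\omega\sim\mathrm{Exp}(1)$ and all $x,v,p$,

$$\mathbb E\Psi(x,v+\omega p)-\Psi(x,v)=\mathbb E\langle\nabla_v\Psi(x,v+\omega p),p\rangle, \tag{4}$$

$$\mathbb E\Psi(x+\omega v,v)-\Psi(x,v)=\langle\nabla_v\Psi(x,v),v\rangle. \tag{5}$$

*Proof:* For Lipschitz $\phi$, integration by parts gives $\mathbb E\phi(\omega)-\phi(0)=\mathbb E\phi'(\omega)$, the random scaling identity used in [8]. This proves (4). It also shows that the left side of (5) equals $\mathbb E\langle\nabla f_s(x+(\omega+\theta)v),v\rangle$. Since $\omega+\theta$ has density $ue^{-u}$, (5) follows from (3). ■

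The algorithm bends the ray with a damped momentum $p$ and slides along it only occasionally. Fix an integer $1\le B\le B^*$ and a sufficiently large universal constant $C_0$. Set

$$\ell=C_0\ln(2S),\quad G=3\delta,\quad H=\lceil10^6n\rceil,\quad q=\frac1{4B},\quad\kappa=\frac1H,$$

$$s=\frac{\rho}{2(\sqrt d+\sqrt{2\ell})},\qquad \eta=\frac{\rho}{600\,\ell GH^{3/2}},\qquad T=\Big\lceil\frac{2\Delta}{\eta G^2}\Big\rceil .$$

**Algorithm 1: Ray Batch Federated Learning**

**Initialization:** Set $x_0=w^0$ and $v_0=p_0=0$. Draw $t_0$ uniformly from $\{0,\dots,T-1\}$. Let $\omega_t,\theta_t,\theta'_t$ be independent $\mathrm{Exp}(1)$ variables.

**For** $t=0,\dots,t_0-1$:

1. Set $v_{t+1}=v_t+\omega_tp_t$.
2. Open a new round if (a) no gradient for step $t$ is stored, (b) $x$ jumped at step $t-1$, or (c) $\theta_t\|v_{t+1}-\hat v\|>s$. To open a round, discard the stored gradients and set $\hat v=v_{t+1}$. Then, in parallel for $j=t,\dots,t+B-1$, draw a fresh $z_j\sim N(0,I_d)$ and a uniformly random device. Store that device's stochastic gradient $\gamma_j$ at $x_t+\theta_j\hat v+sz_j$.
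3. Set $b_t=\theta_t(v_{t+1}-\hat v)/s$ and $g_t=\theta_t\exp(\langle b_t,z_t\rangle-\|b_t\|^2/2)\,\gamma_t$.
4. Set $p_{t+1}=(p_t-\eta g_t-\kappa qv_{t+1})/(1+2q)$.
5. With probability $q$, jump to $x_{t+1}=x_t+\theta'_tv_{t+1}$. Otherwise set $x_{t+1}=x_t$.

**Return** $x_{t_0}$. If more than $40\ell T/B$ rounds would be opened, stop and return $w^0$ instead.

Only Step 2 involves communication. The server performs $O(d)$ arithmetic operations per gradient. Each device uploads its gradients individually, on average $B/K$ vectors per round.

### B. Convergence Analysis

*Theorem 1:* Under Assumption 1 and (2), for every integer $1\le B\le B^*$, Algorithm 1 succeeds with probability at least $2/3$. It uses

$$O\Big(\frac{Sn}{B}\ln^2(2S)\Big)$$

rounds of batch size $B$, and hence $O(Sn\ln^2(2S))$ evaluations.

*Proof:* See Appendix A. ■

The speedup is therefore linear in the batch size up to $B^*$. No similarity between the devices is required.

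## IV. Batch Size Control Over Edge Devices

### A. Problem Formulation

Let a round of batch size $B$ last $t(B)>0$, where $t$ is nondecreasing and includes both communication and computation. We minimize the worst-case total time

$$\Phi=\sum_\tau t(B_\tau)$$

over all algorithms that make at most $E$ evaluations and succeed with probability at least $2/3$ on every instance. Call the minimum $\Phi^*$. Let $M^*$ be the minimum number of rounds, which is the case $t\equiv1$. The next theorem constrains every schedule.

*Theorem 2:* There are universal constants $c,C>0$ with the following property. Assume (2), let $K\ge2$ and $\mathcal L=\ln(2dSE)$, and suppose that

$$\min\{S,n,d^{1/3}\}\ge C\mathcal L^4. \tag{6}$$

Consider any randomized algorithm that always satisfies

$$\sum_\tau B_\tau\le E,\qquad \sum_\tau\min\{B_\tau,B^*\}\le\frac{c\,Sn}{\mathcal L^7}. \tag{7}$$

Then it succeeds with probability at most $1/3$ on some instance in $\mathbb R^d$ that satisfies Assumption 1 and has gap at most $\Delta$.

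The same conclusion holds with noiseless evaluations for any algorithm using at most $E$ evaluations and at most $cS\min\{n,d^{1/3}\}/\mathcal L^7$ rounds. Both statements remain true if evaluations also return loss values.

*Proof:* See Appendix B. ■

### B. Optimal Control Solutions

Below, $\tilde\Theta$ hides fixed powers of $\mathcal L$.

*Corollary 1:* Assume (2), (6) and $K\ge2$, and let $E$ be at least the evaluation bound of Theorem 1. Then

$$M^*=\tilde\Theta\big(S\min\{n,d^{1/3}\}\big),\qquad \Phi^*=\tilde\Theta\Big(Sn\min_{1\le B\le B^*}\frac{t(B)}B\Big),$$

where $B$ ranges over integers. Algorithm 1 attains each bound with a constant batch size.

*Proof:* Let $\varphi$ be the minimum of $t(B)/B$ above. Theorem 1, applied at a minimizer, gives $\Phi^*=\tilde O(\varphi Sn)$.

If $B\le B^*$, then $t(B)\ge\varphi B$. If $B>B^*$, then $t(B)\ge t(\lfloor B^*\rfloor)\ge\varphi B^*/2$. Hence $\Phi\ge\frac\varphi2\sum_\tau\min\{B_\tau,B^*\}$, and Theorem 2 gives the matching bound. For $M^*$, take $t\equiv1$ and use $n/B^*=\min\{n,d^{1/3}\}$. ■

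For a quadratic duration $t(B)=t^{tran}+t_0^{comp}(aB^2+c)$ of the form used in [1], the best batch size in Corollary 1 is, up to rounding, the point of $[1,B^*]$ nearest to

$$\sqrt{\frac{t^{tran}+c\,t_0^{comp}}{a\,t_0^{comp}}}.$$

Slower links thus call for larger batches, but only up to $B^*$.

The formula for $M^*$ also gives the parallel complexity of a single Lipschitz function queried in nonadaptive batches. Algorithm 1 uses only such batches. Conversely, a batch of exact queries to the average of two losses can be simulated in one federated round.

## V. Performance Comparison

Our comparison is analytical, and we report no simulations. Table I lists the bounds under (2).

**TABLE I. Rounds needed for Goldstein stationarity**

| Method | Rounds |
|---|---|
| Online-to-nonconvex conversion [4] | $O(Sn)$ |
| Large-batch gradient descent on the smoothing of [9] | $O(S\sqrt{nd})$ |
| Algorithm 1 | $\tilde O(S\min\{n,d^{1/3}\})$ |
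| Every algorithm, for $K\ge2$ under (6) | $\tilde\Omega(S\min\{n,d^{1/3}\})$ |

The second row follows because the smoothed loss has an $O(\delta\sqrt d/\rho)$-Lipschitz gradient.

Under (6), there are two regimes. If $d\ge n^3$, large batches and local steps together save at most logarithmic factors in the worst case. If $d<n^3$, the rounds can be reduced by the factor $n/d^{1/3}$, up to logarithms, with only a logarithmic increase in evaluations.

## VI. Related Works

Smith *et al.* [10] proposed increasing the batch size during training. Yu and Jin [11] analyzed its communication cost for smooth losses, and Shi *et al.* [1] added local steps and a hardware model. Algorithm-independent limits were obtained by Woodworth *et al.* [12] for smooth convex losses and by Tyurin [13] for smooth nonconvex losses with sparsified messages. These analyses do not cover nonsmooth nonconvex training.

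Zhang *et al.* [3] gave the first finite-time guarantees for Goldstein stationarity. Cutkosky *et al.* [4] obtained $O(Sn)$ stochastic evaluations and proved optimality when $S\lesssim n$. Sahinoglu and Shahrampour [14] extended this rate to decentralized networks. For exact gradients, Kornowski and Shamir [15] proved randomized lower bounds that are logarithmic in $1/\rho$. Kornowski [5] reached $\Omega(Sn)$ for zero-respecting algorithms with a block construction. Xia and Yuan [16] used a recursion to enlarge the range of gaps covered by zeroth-order lower bounds. Compared with [5], Theorem 2 loses logarithmic factors, but it covers randomized parallel algorithms with local steps and gives the dependence on dimension.

Parallel nonsmooth *convex* optimization was studied by Nemirovski [17], Duchi *et al.* [18] and Bubeck *et al.* [6]. The exponent $1/3$ appears in Nemirovski's lower bound and in ball acceleration [19]. The methods of [6], [7] have depth $\tilde O(d^{1/3}\epsilon^{-2/3})$ for normalized function error $\epsilon$, and they rely on convexity.

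We borrow several tools. The Gaussian reweighting comes from [6], [7], and exponential scaling from [8]. Random jump times also appear in continuized acceleration [20]. Hidden random directions are standard in parallel lower bounds [6]. Alternating links between devices follows [21], and Bernoulli masking follows [22]. To our knowledge, the ray method based on (5) and the hard function of Appendix B are new.

## VII. Conclusion

Under bounded second moments and conditions (2) and (6), nonsmooth nonconvex FL on two or more heterogeneous devices takes $\tilde\Theta(S\min\{n,d^{1/3}\})$ rounds. Batches give a linear speedup up to $B^*$, and dynamic schedules improve the worst-case time by at most logarithmic factors. We have not determined the exact logarithms, the complexity for $\rho>\Delta/\delta$, or the optimal trade-off when the number of uploaded bits is limited.

## Appendix

### A. Proof of Theorem 1

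By (2) and $B\le n$, we have $\kappa\le q\le1/4$ and $H\le T=O(\ell Sn)$. Since $n\le S^2$, we can choose $C_0$ so that

$$Te^{-\ell}\le0.01,\qquad(2+\ell)e^{-\ell}\le\epsilon/(4\delta). \tag{8}$$

For the analysis, continue the iteration indefinitely, without the limit on rounds. This process is independent of $t_0$.

**Step 1: The estimator.** Condition on the variables used before step $t$, and on $\omega_t$ and $\theta_t$. They determine whether a round is opened, and they determine $b_t$, which satisfies $\|b_t\|\le1$. The Gaussian vector, device and data sample used at step $t$ are independent of them.

A Gaussian change of measure shows that $g_t$ has conditional mean $\theta_t\nabla f_s(x_t+\theta_tv_{t+1})$. Its conditional second moment is at most $\theta_t^2e^{\|b_t\|^2}\delta^2$. The earlier iterates do not depend on $\theta_t$. Averaging over $\theta_t$ gives conditional mean

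$$\bar g_t:=\nabla_v\Psi(x_t,v_{t+1})$$

and conditional second moment at most $2e\delta^2\le G^2$.

**Step 2: An energy inequality.** Write $\bar v_t=qv_t$ and $\Psi_t=\Psi(x_t,v_t)$. Lemma 1 and Step 1 give

$$\mathbb E[\Psi_{t+1}-\Psi_t]=\mathbb E\langle g_t,p_t+\bar v_{t+1}\rangle. \tag{9}$$

Put $\chi=1+\kappa(1+2q)/q\le5/2$ and

$$V_t=\|(1+2q)p_t+(1+\kappa)\bar v_t\|^2+\chi\|\bar v_t\|^2 .$$

The update of $p$ yields

$$V_{t+1}=\|p_t+\bar v_{t+1}-\eta g_t\|^2+\chi\|\bar v_{t+1}\|^2. \tag{10}$$

Since $\bar v_{t+1}=\bar v_t+q\omega_tp_t$, the mean of $\|p_t+\bar v_{t+1}\|^2+\chi\|\bar v_{t+1}\|^2$ over $\omega_t$ is

$$(1+2q+2q^2+2\chi q^2)\|p_t\|^2+2(1+q+\chi q)\langle p_t,\bar v_t\rangle+(1+\chi)\|\bar v_t\|^2 .$$

The cross term equals that of $V_t$, because $1+q+\chi q=(1+2q)(1+\kappa)$. Also $2q+2q^2-2\chi q^2\ge q$. Hence this mean is at most $V_t-q\|p_t\|^2-\kappa\|\bar v_t\|^2$. Combining with (9) and (10),

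$$\mathbb E[2\eta\Psi_{t+1}+V_{t+1}]\le\mathbb E\big[2\eta\Psi_t+V_t-q\|p_t\|^2-\kappa\|\bar v_t\|^2\big]+\eta^2G^2 .$$

We have $V_0=0$, $\Psi_t\ge\inf f$, and $\Psi_0\le f(w^0)+\delta s\sqrt d\le\inf f+2\Delta$. Summation gives

$$\sum_{t<2T}\mathbb E\big[q\|p_t\|^2+\kappa\|\bar v_t\|^2\big]\le4\eta\Delta+2T\eta^2G^2\le4T\eta^2G^2. \tag{11}$$

**Step 3: Stationarity.** Let $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and $A=2\eta G\sqrt H$. Since $t_0$ is uniform, (11) implies, for $0\le j\le H$,

$$\|p_{t_0+j}\|_{L^2}\le2\eta G/\sqrt q\le A,\qquad\|\bar v_{t_0+j}\|_{L^2}\le A. \tag{12}$$

In this step, sums and maxima range over $t_0\le t<t_0+H$. The updates give

$$\eta\sum g_t=(1+2q)(p_{t_0}-p_{t_0+H})-2q\sum p_t-\kappa\sum\bar v_{t+1},$$

$$q\sum p_t=\bar v_{t_0+H}-\bar v_{t_0}-q\sum(\omega_t-1)p_t .$$

The last term is a sum of martingale differences, with $L^2$ norm at most $\sqrt qA$. Therefore $\|\eta\sum g_t\|_{L^2}\le3A+6A+A=10A$. Likewise, $\|\sum(g_t-\bar g_t)\|_{L^2}\le G\sqrt H$. The average $\bar g=H^{-1}\sum\bar g_t$ thus satisfies

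$$\|\bar g\|_{L^2}\le21G/\sqrt H\le0.063\epsilon .$$

So $\|\bar g\|\le\epsilon/2$ with probability at least $0.98$.

By (12), we also have $\mathbb E\sum\|x_{t+1}-x_t\|\le HA$ and $\mathbb E\max\|v_{t+1}\|\le A/q+HA\le2HA$. Since $HA=\rho/(300\ell)$, Markov's inequality gives, with probability at least $0.98$,

$$\sum\|x_{t+1}-x_t\|+\ell\max\|v_{t+1}\|\le\rho/2. \tag{13}$$

By (3), $\bar g$ is the mean of $\nabla f(x_t+\theta v_{t+1}+sz)$, where $t$ is uniform in the window, $\theta$ has density $\theta e^{-\theta}$, and $z$ is standard Gaussian. Under (13), this point lies within $\rho$ of $x_{t_0}$ unless $\theta>\ell$ or $\|z\|>\sqrt d+\sqrt{2\ell}$. These exceptions have total probability at most $(2+\ell)e^{-\ell}$. By (8), conditioning on their complement changes the mean by at most $\epsilon/2$. Hence $\|\nabla f(x_{t_0})\|_\rho\le\epsilon$ with probability at least $0.96$.

**Step 4: The number of rounds.** If $B=1$, the first $T$ steps use at most $T$ rounds. Otherwise $B^3d\le n^3\le H^3$. Rule (a) opens at most $1+T/B$ rounds, and rule (b) opens at most $qT$ in expectation.

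By (8), $\max_{t<T}\theta_t\le\ell$ with probability at least $0.99$. On this event, suppose a round opened at step $t'$ is ended by rule (c) at step $t$. Then

$$s^2/\ell^2<\|v_{t+1}-v_{t'+1}\|^2\le B\sum_{j=t'+1}^{t}\omega_j^2\|p_j\|^2 .$$

These index ranges are disjoint for different rounds. So rule (c) opens at most $(\ell^2B/s^2)\sum_{j<T}\omega_j^2\|p_j\|^2$ rounds. By (11) and $\rho^2/s^2\le24d\ell$, this quantity has mean at most

$$\frac{32\ell^2B^2T\eta^2G^2}{s^2}\le\frac{768}{600^2}\cdot\frac{B^3d}{H^3}\cdot\frac{\ell T}B\le\frac{\ell T}B .$$

The three bounds have total mean at most $4\ell T/B$. The limit of $40\ell T/B$ rounds is therefore exceeded with probability at most $0.11$. The algorithm succeeds with probability at least $0.85$, and $40\ell T/B=O(\ell^2Sn/B)$. ■

### B. Proof of Theorem 2

We first build a gadget that hides one direction behind $m$ others. We then arrange gadgets in a tree that reuses coordinates, and split the resulting function between two types of devices. Take $w^0=0$.

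We use two standard facts. Two Lipschitz functions have equal gradients almost everywhere (a.e.) on the set where they are equal. Also, a bound $\langle\nabla f,e\rangle\le-a$ that holds a.e. in an open ball holds for every Clarke subgradient in that ball [23, Theorem 2.5.1].

Fix an even integer $m\ge2$ and a height $h\ge1$. Set

$$\Lambda=48h,\qquad r=\frac1{4\Lambda},\qquad\vartheta=\frac1{8m^{3/2}},\qquad R=9(h+1),\qquad d_0=\lfloor d/R\rfloor .$$

**Step 1: The gadget.** A gadget of length $m'\in\{0,m\}$ has orthonormal *keys* $u_1,\dots,u_{m'+1}\in\mathbb R^{d_0}$. For $y\in\mathbb R^{d_0}$, write $y_j=\langle u_j,y\rangle$. Put $\zeta_j=\sqrt m\,y_j$ for $j\le m'$, and $\zeta_{m'+1}=y_{m'+1}$. Define

$$a_{m'+1}=\zeta_{m'+1},\qquad a_j=\operatorname{median}\{a_{j+1}-1/m,\ \zeta_j,\ a_{j+1}+1/m\},$$

$$\nu(y)=\Big\|y-\sum_j(y_j-\vartheta)_+u_j\Big\|,$$

$$Z(y)=\max\big\{0,\min\{a_1+4,\ \Lambda(2-\nu)\}\big\}. \tag{14}$$

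The function $\nu$ is 1-Lipschitz, and $|a_1-y_{m'+1}|\le1$. Thus $0\le Z\le2\Lambda$, and $Z$ varies by at most 3 on any ball of radius $r$. It is $\max\{\sqrt m,\Lambda\}$-Lipschitz, and $\Lambda$-Lipschitz if $m'=0$. Since $y_{m'+1}\ge-\nu$,

$$\nu\le2\ \Longrightarrow\ a_1+4\ge1. \tag{15}$$

*Lemma 2:* For every $y^0$, one of the following holds on the open ball of radius $r$ around $y^0$.

- (A) There is $e$ with $\|e\|\le4$ such that $\langle\nabla Z,e\rangle\ge1$ a.e. where $Z\le\Lambda$.
- (B) $\|y^0\|>1$, and $\langle\nabla Z,-y^0\rangle\ge0$ a.e.

*Proof:* Let

$$P(y)=y-\sum_{j:\,y_j\ge\vartheta}y_ju_j,\qquad Q(y)=y-\sum_j(y_j)_+u_j .$$

Then $\nabla\nu=P/\nu$ a.e., $Q$ is 1-Lipschitz, $\langle P,Q\rangle=\|Q\|^2$, and $\langle P,y\rangle=\|P\|^2$. Because $\vartheta\sqrt{m+1}\le0.1$,

$$\|P-Q\|\le0.1,\qquad\nu-0.1\le\|Q\|\le\|P\|\le\nu .$$

Suppose $\nu(y^0)\le2-r$. By (15), $Z=\min\{a_1+4,\Lambda(2-\nu)\}$ on the ball. Take

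$$e=\bar u-Q(y^0),\qquad\bar u=u_{m'+1}+m^{-1/2}\sum_{j\le m'}u_j .$$

Then $\|e\|\le\sqrt2+2$. The key coordinates of $Q$ are nonpositive, so $\langle\nabla\zeta_j,e\rangle\ge1$ for all $j$. Almost everywhere, $\nabla a_1$ is one of the $\nabla\zeta_j$. This handles the first argument of the minimum.

Where $Z=\Lambda(2-\nu)\le\Lambda$, we have $1\le\nu\le2$. Using $\langle Q,\bar u\rangle\le0$,

$$\langle P,e\rangle\le0.1\sqrt2-\|Q\|^2+2r\le-1/2 .$$

So $\langle\nabla Z,e\rangle\ge\Lambda/4$ a.e. there, and (A) holds.

Now suppose $\nu(y^0)>2-r$. Then $\|y^0\|\ge\nu(y^0)>1$, and $\Lambda(2-\nu)<1/2$ on the ball. By (15), $Z=\Lambda(2-\nu)_+$ there. Since $\langle P,y^0\rangle\ge\|P\|^2-r\|P\|\ge0$, (B) holds. ■

**Step 2: The tree.** Take a complete binary tree of height $h$, with leaves at level 0. Each leaf has a gadget of length $m$, and each other node has a gadget of length 0.

Select $R$ disjoint blocks of $d_0$ coordinates in $\mathbb R^d$, nine for each level. Assign the nodes of a level to its nine blocks cyclically from left to right. For a node $I$ at level $k$ with block $w_{[I]}$, the gadget's input is $y=w_{[I]}/2^k$, and we put

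$$X_I(w)=2^kZ_I(w_{[I]}/2^k)/6 .$$

At a leaf, set $W_I=X_I$. At a node with left and right children $I'$ and $I''$, set

$$W_I=\min\Big\{k2^k+X_I,\ \max\big\{2X_I-2^{k+1},\ \min\{W_{I'},\,k2^{k-1}+W_{I''}\}\big\}\Big\}. \tag{16}$$

All $W_I$ are nonnegative. Let $W$ be the value at the root, and define

$$f(w)=-W(w)+\frac1{48R}\sum_{\text{blocks }b}\|w_b\|. \tag{17}$$

This function is $(\sqrt m+\Lambda)$-Lipschitz, and $f(0)-\inf f\le\sup W\le\Lambda2^h$. Call a node *unsolved* at $w$ if $Z_I\le6$, that is, if $X_I\le2^k$.

*Lemma 3:* If the root is unsolved at $\bar w$, then $\|\nabla f(\bar w)\|_{r/2}\ge1/(96R)$.

*Proof:* Work in the open ball of radius $r$ around $\bar w$. Each leaf term $X_I$ and each internal term $2X_I$ varies by at most $1/2$ on this ball. So $W$ also varies by at most $1/2$.

For a point of the ball, descend from the root. Stop at a leaf, or when $W_I$ equals $k2^k+X_I$ or $2X_I-2^{k+1}$. Otherwise move to a child attaining the inner minimum in (16). Call the final node $I$ the *pivot*. Almost everywhere, $\nabla W$ equals $\nabla X_I$ or $2\nabla X_I$. Moreover, $W=\sigma_I+W_I$, where $\sigma_I$ sums $j2^{j-1}$ over the levels $j$ at which the path turns right.

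Suppose the pivot has level $k<h$ and parent $J$. Since the descent passed through $J$,

$$2X_J-2^{k+2}<W_J<(k+1)2^{k+1}+X_J .$$

Thus $X_J<(k+3)2^{k+1}$, and

$$0\le W_I\le W_J\le8(k+1)2^k. \tag{18}$$

It follows that $X_I\le8(k+1)2^k$, so $Z_I\le\Lambda$. The root also has $Z\le6+\Lambda r\le\Lambda$ throughout the ball.

The offsets $\sigma_I$ of consecutive nodes at level $k$ increase by at least $(k+1)2^k$. Indeed, if their paths separate at level $j$, the increase is

$$j2^{j-1}-\sum_{i=k+1}^{j-1}i2^{i-1}\ge j2^k .$$

By (18), the offsets of all level-$k$ pivots in the ball lie in an interval shorter than $9(k+1)2^k$. These pivots therefore lie among nine consecutive nodes. Hence distinct pivots use distinct blocks.

Apply Lemma 2 to every node that is a pivot somewhere in the ball. Suppose one of them, $I$, satisfies (B). Move in the unit direction $-\bar w_{[I]}/\|\bar w_{[I]}\|$. The derivative of $W$ is nonnegative a.e., and that of $\|w_{[I]}\|$ is at most $-1/2$. So the derivative of $f$ is at most $-1/(96R)$.

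Otherwise all pivots satisfy (A). Place their directions in their blocks to obtain $e$, with $\|e\|\le4\sqrt R$. Almost everywhere,

$$\langle\nabla f,e\rangle\le-\frac16+\frac{4R}{48R}=-\frac1{12}.$$

In both cases, one unit direction has inner product at most $-1/(96R)$ with every subgradient in the ball. The same holds for their convex combinations. ■

**Step 3: Splitting the loss.** List the nodes in post-order: left subtree, right subtree, then the node. Number all keys in this order, following $u_1,u_2,\dots$ within each node.

Given an index $\alpha$, call the keys numbered $\alpha$ or higher *hidden*. A superscript $\alpha$ means that hidden keys are replaced by zero vectors in the defining formulas. Always $\nu_I^\alpha\ge\nu_I$.

Call $w$ *$\alpha$-blind* if, at every node, either $\nu_I>3$ or all hidden keys satisfy $|y_j|<\vartheta$. This is an open condition. In the first case, $Z_I=Z_I^\alpha=0$. In the second, $\nu_I=\nu_I^\alpha$, and $|\zeta_j|<1/(8m)$ for the hidden keys. In both cases, a node whose last key is hidden is unsolved.

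Define $\tilde f$ by replacing each $\zeta_j$ in the leaf gadgets by

$$\operatorname{sign}(\zeta_j)\big(|\zeta_j|-1/(8m)\big)_+,$$

leaving $\nu$ unchanged. Then $|\tilde f-f|\le1/(8m)$, and $\tilde f$ is $(\sqrt m+\Lambda)$-Lipschitz. For each key $\beta$ belonging to a leaf $J$, put

$$o_\beta=\max\big\{0,\min\{1,\ 8m|\zeta_\beta|-1,\ 3-\nu_J\}\big\}.$$

Let $\psi_{\rm odd}$ be the maximum of

$$\min\Big\{o_\beta,\ 1-\max_{\beta'>\beta}o_{\beta'}\Big\}$$

over keys $\beta$ in odd positions within their leaves. Here $\beta'$ ranges over all leaf keys, and an empty maximum is zero. Define $\psi_{\rm even}$ similarly, and set

$$\psi=\psi_{\rm odd}-\psi_{\rm even},\qquad f_\pm=f\pm\psi\cdot(\tilde f-f).$$

Then $(f_++f_-)/2=f$. Since $|\psi|\le1$ and $\psi$ is $16m^{3/2}$-Lipschitz, both $f_\pm$ are $5(\sqrt m+\Lambda)$-Lipschitz.

*Lemma 4:* Let key $\alpha$ have position $j\ge2$ in a leaf $I$. On the $\alpha$-blind set, $f_+=f_+^\alpha$ if $j$ is even, and $f_-=f_-^\alpha$ if $j$ is odd.

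*Proof:* Node $I$ and all later nodes are unsolved in each of $f,f^\alpha,\tilde f,\tilde f^\alpha$. An unsolved node at level $k-1$ has value at most $k2^{k-1}$. So, by (16), if $J$ at level $k$ and its right child are unsolved, then

$$W_J=\min\{W_{J'},\,k2^{k-1}+W_{J''}\}.$$

If its left child is also unsolved, then $W_J=W_{J'}$. Applying this to the ancestors of $I$ removes all nodes after $I$ from the formula for $W$, in the same way for all four functions. Earlier nodes have no hidden keys. Thus only the gadget of $I$ can be affected by hiding.

Blindness and the thresholding give $\tilde f=\tilde f^\alpha$. Blindness also gives $o_\beta=o_\beta^\alpha$ for all $\beta$, and $o_\beta=0$ for $\beta\ge\alpha$. Hence $\psi=\psi^\alpha$.

If $o_{\alpha-1}=1$, then $\psi=(-1)^j$. The relevant function $f_\pm$ then equals $\tilde f$, and its truncation equals $\tilde f^\alpha$, as required.

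If $o_{\alpha-1}<1$, there are two cases. When $\nu_I>2$, we have $Z_I=Z_I^\alpha=0$. Otherwise $|\zeta_{j-1}|<1/(4m)$, and $|\zeta_i|<1/(8m)$ for $i\ge j$. The median recursion then gives $a_{j-1}=\zeta_{j-1}$, both before and after truncation. In either case $f=f^\alpha$, and the claim follows. ■

**Step 4: Scaling and noise.** Replace each function $\phi\in\{f,f_+,f_-\}$ by

$$w\longmapsto(192R\epsilon)(8\Lambda\rho)\,\phi\big(w/(8\Lambda\rho)\big).$$

By Lemma 3, an output with unsolved root now has Goldstein norm at least $2\epsilon$ at radius $\rho$. For a universal $C_1\ge1$, the gap is at most $C_1h^32^h\rho\epsilon$, and $f_\pm$ are $C_1h^2\sqrt m\,\epsilon$-Lipschitz.

Give $f_+$ to half the devices and $f_-$ to the other half. If $K$ is odd, give one device the zero loss and multiply the others by $K/(K-1)$. Define

$$F_i(w;\xi)=B^*\xi f_i(w),\qquad\xi\sim\mathrm{Bernoulli}(1/B^*).$$

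An evaluation returns the value and gradient of this sample loss, with gradient zero at points of nondifferentiability.

Let $h$ be the largest integer with $C_1h^32^h\le S$. Let $m$ be the largest even integer not exceeding $c_1\min\{n,d^{1/3}\}/\mathcal L^4$, for a small universal $c_1$. For large enough $C$, condition (6) gives $1\le h\le2\mathcal L$ and $m\ge2$. For small enough $c_1$, we have $d_0\ge2m+2$, and the second moment is at most

$$\tfrac94B^*C_1^2h^4m\epsilon^2\le\delta^2 .$$

So Assumption 1 holds and the gap is at most $\Delta$.

Within every leaf, pair the keys in positions $(2,3),(4,5),\dots,(m,m+1)$. List the pairs as $(\alpha_k,\alpha_k+1)$ for $1\le k\le N$. For a universal $c_2>0$,

$$N=2^{h-1}m\ge c_2S\min\{n,d^{1/3}\}/\mathcal L^7. \tag{19}$$

**Step 5: One pair per round.** Draw the keys of each node as an independent, uniformly random orthonormal frame. We may assume that the algorithm obeys its budgets on every sequence of answers, by stopping it otherwise.

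Call a round *productive* if some evaluation in it has $\xi=1$. In every other round, all answers are zero. Define an ideal run as follows. While exactly $k-1$ productive rounds have been completed, the run is in *stage* $k$. In this stage, the two device types use $f_+^{\alpha_k}$ and $f_-^{\alpha_k+1}$, scaled as above. Stop the run if it completes $N$ productive rounds.

Consider a query made in stage $k$ by a device whose truncation index is $\alpha$. The shared history and that device's own answers involve only keys before $\alpha$. Thus these keys, the algorithm's randomness and the Bernoulli variables determine both whether this query occurs in that stage and where it is made. Condition on them.

For any node, let $y$ be its gadget input, and let $\Pi$ project orthogonally to its nonhidden keys. Each hidden key $u$ is uniform on a unit sphere in a space of dimension at least $d_0/2$. The spherical cap bound gives

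$$\Pr\Big(|\langle u,y\rangle|>\frac\vartheta5\|\Pi y\|\Big)\le2\exp\Big(-\frac{d_0}{6400m^3}\Big). \tag{20}$$

If none of these events occurs, the query is $\alpha$-blind. Indeed, when $\|\Pi y\|\le4$, all hidden coordinates have magnitude below $\vartheta$. When $\|\Pi y\|>4$, the distance from $y$ to the span of the node's keys is at least $0.98\|\Pi y\|$, so $\nu>3$. The same argument applies to an output made in stage $k$, with $\alpha=\alpha_k$.

Take a union bound over the $E+1$ queries and output, the $N$ stages, the two device types, and the at most $2^{h+1}(m+1)$ keys. This involves $e^{O(\mathcal L)}$ events, while $d_0/m^3=\Omega(\mathcal L^{11}/c_1^3)$. For small enough $c_1$, the total probability in (20) is therefore at most $1/12$.

Outside this event, Lemma 4 shows that the true and truncated losses agree in a neighborhood of every query. By induction, the real run coincides with the ideal run. If it ends with fewer than $N$ productive rounds, its output has unsolved root and does not succeed.

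Given the past, round $\tau$ is productive with probability at most $\min\{1,B_\tau/B^*\}$. By (7) and (19), with $c\le c_2/4$, the expected number of productive rounds is at most $N/4$. The probability of reaching $N$ is thus at most $1/4$. Averaged over the keys, the success probability is at most $1/4+1/12=1/3$. Some fixed choice of keys therefore has success probability at most $1/3$.

For noiseless evaluations, use $F_i=f_i$ and regard every round as productive. The stated round budget is less than $N$, so the same argument applies. ■
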